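# The Price of Averaging: Optimal Variance Reduction for Partial Client Participation in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning (FL) systems must control the variance of both stochastic gradients and client sampling. FedVARP treats the second at the server, while SCAFFOLD and its relatives change the local procedure. In both approaches, a client uploads one weighted average of its stochastic gradients. We determine, up to logarithms, how fast such methods can be on smooth non-convex problems when the target accuracy is below the noise level of one upload. With $N$ clients, $M$ participants per round, $\tau$ local steps and gradient noise $\sigma$, the round complexity contains a new term of order $\sqrt{N\sigma}/(M\tau^{1/4}\epsilon^{5/2})$. The lower bound allows any server, any local learning rates, control variates, proximal terms and momentum. A server-only algorithm, PanelVR, matches it and improves on FedVARP. It follows that the factor $N^{2/3}$ in existing linear-speedup guarantees cannot be replaced by a smaller power of $N$. If clients may instead upload a difference of two gradients, the new term disappears.

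## 1 Introduction

In federated learning, a server trains a model on data held by many clients. Only a few clients take part in each round. Each takes several stochastic gradient steps and uploads the result. Since clients hold different data, sampling them adds variance beyond that of the stochastic gradients.

Jhunjhunwala et al. (2022) showed that the server can deal with this variance alone. Their algorithm, FedVARP, stores the last upload of every client and uses it as a control variate. They argue that this recovers the rates of methods that modify the clients, such as SCAFFOLD (Karimireddy et al., 2020) and FedDyn (Acar et al., 2021). They set aside, as too costly, methods in which a client works with two global models per round.

This raises three questions. How much faster than FedVARP can a server be? Can drift correction at the clients beat the best server? And is anything lost by excluding the second model? Existing lower bounds treat gradient noise and client sampling separately, and do not settle these questions.

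**Our Contributions.** The answers depend on an interaction between the two sources of variance.

- In Section 3 we prove a lower bound for all *averaging protocols*, a class that includes FedVARP and the usual drift-correction methods. It exceeds the sum of the known stochastic and finite-sum bounds by a factor of up to $N^{1/8}/\log N$.
- We deduce that $N^{2/3}$ is the best power of $N$ that can accompany the optimal noise term in a guarantee of the usual additive form.
- In Section 4 we match the lower bound, up to logarithms, by changing only the server. Drift correction therefore gives no polynomial gain in the worst case.
- We show that one subtraction at the client removes the interaction, so the restriction to averaging is essential.

All results are theoretical. As usual for oracle bounds, the hard instances are high-dimensional.

## 2 Problem Setup

We write $[n]=\{1,\dots,n\}$ and use bold letters for vectors. Norms are Euclidean unless marked, and $\tilde O$ hides powers of $\log N$. There are $N\ge2$ clients and the objective is $f=\frac1N\sum_i f_i$, with $f(\mathbf 0)-\inf f\le\Delta_f$. The assumptions are those of Jhunjhunwala et al. (2022).

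**Assumption 1** (Smoothness). Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2** (Local variance). Stochastic gradients use fresh samples, are unbiased, and have variance at most $\sigma^2$.

**Assumption 3** (Global variance). $\|\nabla f_i(\mathbf w)-\nabla f(\mathbf w)\|\le\sigma_g$ for all $i$ and $\mathbf w$.

For a target gradient norm $\epsilon$, put
$$\kappa=\frac{L\Delta_f}{\epsilon^2},\qquad s=\frac{\sigma}{\epsilon\sqrt\tau},\qquad s_g=\frac{\sigma_g}{\epsilon}.$$

### 2.1 Averaging Protocols

**Definition 1.** In each round, $M$ clients are drawn uniformly without replacement, independently of the past. The server sees who they are. For each of them it chooses vectors $\mathbf a_0,\dots,\mathbf a_{\tau-1}$, numbers $\eta_{l,m}\ge0$, and a probability vector $\pi$. Client $i$ computes
$$\mathbf w_l=\mathbf a_l-\sum_{m<l}\eta_{l,m}\mathbf g_m,\qquad \mathbf g_l=\nabla f_i(\mathbf w_l,\xi_l),\qquad l=0,\dots,\tau-1,\tag{1}$$
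and uploads $\Delta_i=\sum_l\pi_l\mathbf g_l$. The server's choices and its output $\hat{\mathbf w}$ are arbitrary measurable functions of its observations and private randomness.

Local SGD is the case $\mathbf a_l=\mathbf w$, $\eta_{l,m}=\eta_c$, with uniform $\pi$. This covers FedAvg, FedVARP, ClusterFedVARP and MIFA (Gu et al., 2021), with any server optimizer and any $\eta_c\ge0$.

A client state that is determined by earlier messages can be placed in $\mathbf a_l$. This covers SCAFFOLD with its standard control-variate update (Option II), and SCAFFOLD-M (Cheng et al., 2024). A proximal term of strength $\lambda\le1/\eta_c$ gives $\eta_{l,m}=\eta_c(1-\eta_c\lambda)^{l-1-m}$. This covers FedProx (T. Li et al., 2020) and FedDyn with SGD as the local solver. Local heavy-ball momentum, started from a buffer known to the server, also has nonnegative coefficients.

The definition excludes clients that subtract one fresh gradient from another, upload two different averages, or transform fresh gradients nonlinearly.

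### 2.2 Known Rates

With a small client learning rate, and apart from an initialization term, Theorem 2 of Jhunjhunwala et al. (2022) gives $O(\kappa(1+s^2/M+N/M^{3/2}))$ rounds. If $M<N^{2/3}$, the server can hold the model fixed until $N^{2/3}$ clients have answered. This yields
$$O\Big(\kappa\Big(1+\frac{s^2+N^{2/3}}{M}\Big)\Big),\tag{2}$$
which is also the guarantee of SCAFFOLD-M.

## 3 The Lower Bound and its Consequences

**Theorem 1** (Lower bound for averaging protocols). *There is an absolute constant $c>0$ with the following property. Let $\epsilon\le c\min\{\sqrt{L\Delta_f},\sigma/\sqrt\tau\}$ and*
$$T\le c\,\kappa\Bigg(1+\underbrace{\frac{s^2}{M}}_{\text{gradient noise}}+\underbrace{\frac1M\min\Big\{s_g^2,\ \frac{\sqrt{Ns}}{\log_2N}\Big\}}_{\text{partial participation}}\Bigg).$$
*There is a dimension in which every $T$-round averaging protocol has an instance, satisfying Assumptions 1–3 and the gap bound, on which $\|\nabla f(\hat{\mathbf w})\|>\epsilon$ with probability at least $3/4$. The gradient noise of this instance is additive, bounded, and independent of the query point.*

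The proof is in Appendix B.

**Remark 1.** Suppose $\sigma_g$ is large and $M\le\sqrt N$. Up to logarithms, the last term dominates for $1\ll s\ll N^{1/3}$. In that range the squared gradient norm is at least of order
$$\Big(\frac{L\Delta_f}{MT}\Big)^{4/5}\Big(\frac{N\sigma}{\sqrt\tau}\Big)^{2/5}.$$
When instead $s_g^2\le\sqrt{Ns}/\log_2N$, minibatch SGD is optimal up to a constant, and storing uploads cannot improve the rate.

**Corollary 1** (The exponent $2/3$ is optimal). *Fix $M$ and $\tau$. Suppose that, for all values of the other parameters and in all dimensions, some averaging protocol attains $\mathbb E\|\nabla f(\hat{\mathbf w})\|^2\le\epsilon^2$ within*
$$T_0+C\kappa\big(1+(s^2+N^\alpha)/M\big)$$
*rounds. Here $C$ and $\alpha>0$ are constants, and $T_0$ depends on neither $\Delta_f$ nor the dimension. Then $\alpha\ge2/3$.*

*Proof.* Apply Theorem 1 at accuracy $2\epsilon$, with $s=N^{\alpha/2}$ and $\sigma_g$ large, and let $\Delta_f\to\infty$. This gives $N^{1/2+\alpha/4}/\log N=O(M+N^\alpha)$. Now let $N\to\infty$. ∎

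**Where the new term comes from.** The following calculation is only intuition. Suppose the server receives $B$ uploads for each step of length $\epsilon/L$. About $rB^2/N$ of them come from clients also seen in the last $r$ steps. Each such pair gives a gradient difference with variance about $(s^2+r^2)\epsilon^2$. The best choice is $r\approx s$. Accuracy $\epsilon$ then requires $sB^2/N\gtrsim s^2$, that is, $B\gtrsim\sqrt{Ns}$.

The proof must also handle servers that probe future regions in advance, and clients that average over distant points. It does so with client objectives that vary at every length scale, and with a rank bound on what each upload reveals about them.

## 4 The PanelVR Algorithm and its Convergence Analysis

### 4.1 Proposed PanelVR Algorithm

Each client returns the mean of $\tau$ stochastic gradients at the broadcast model. This is (1) with $\eta_c=0$, and for $\tau=1$ it is exactly the FedVARP client.

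The server uses one subroutine. In $\mathrm{Poll}(\mathbf w,p)$, it draws $n\sim\mathrm{Binomial}(N,p)$ and broadcasts $\mathbf w$ until $n$ distinct clients have answered. It keeps the first upload of each of the first $n$ clients, ordering each round at random. By symmetry, every client is kept independently with probability $p$.

Let $C_1$ be a large absolute constant, $r=\lceil s\rceil$ and $\ell=\lceil\log_2N\rceil$. We assume $C_1r^2<N$ here and treat the remaining case in Appendix C. Set
$$p=\min\Big\{1,\sqrt{C_1r^3/N}\Big\},\qquad q=\frac{C_1r^2}{Np},\qquad p_j=\min\Big\{1,\,2^jr\sqrt{C_1\ell/N}\Big\}.$$

**Algorithm 1 (PanelVR).** Set $\mathbf w_0=\mathbf 0$ and $K=\lceil8\kappa\rceil$. For $k=0,\dots,K-1$:

1. If $r$ divides $k$, call $k$ an *anchor* and do the following. For $k>0$, let $2^j$ be the largest power of two dividing $k/r$.
   - If $k=0$ or $p_j=1$, let $\mathbf b_k$ be the mean upload in $\mathrm{Poll}(\mathbf w_k,1)$.
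   - Otherwise put $k'=k-2^jr$. Run $\mathrm{Poll}(\mathbf w_k,p_j)$ and $\mathrm{Poll}(\mathbf w_{k'},p_j)$, with uploads $\Delta_i$ and $\Delta_i'$. Set
   $$\mathbf b_k=\mathbf b_{k'}+\frac1{Np_j^2}\sum_{i\text{ in both polls}}(\Delta_i-\Delta_i').$$
   - In either case, run $\mathrm{Poll}(\mathbf w_k,p)$ to get a panel $\mathcal A$ with uploads $\mathbf y_i$. Set $\mathcal D=\emptyset$.
2. Let $a$ be the latest anchor. Run $\mathrm{Poll}(\mathbf w_k,q)$ to get a set $\mathcal S$ with uploads $\Delta_i$. Put $q_i=q$ for $i\in\mathcal D$, and otherwise
$$q_i=q\,\frac{p(1-q)^{k-a}}{1-p+p(1-q)^{k-a}}.$$
3. Set
$$\mathbf v_k=\mathbf b_a+\frac1N\sum_{i\in\mathcal A\cap\mathcal S}\frac{\Delta_i-\mathbf y_i}{q_i},\qquad \mathbf w_{k+1}=\mathbf w_k-\frac{\mathbf v_k}{2L},$$
and add $\mathcal A\cap\mathcal S$ to $\mathcal D$.

The output $\hat{\mathbf w}$ is uniform on $\mathbf w_0,\dots,\mathbf w_{K-1}$.

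**Comparison with FedVARP.** FedVARP compares each upload with a stored one that is typically $N/M$ rounds old. PanelVR uses only the clients that were also seen at a nearby model, and links distant models through a binary tree. The weights $q_i$ correct for the dependence of the current model on the panel.

### 4.2 Convergence Analysis of PanelVR

**Theorem 2** (Matching upper bound). *Under Assumptions 1–3, let $s,\kappa\ge1$. A server whose clients return minibatch gradients at one broadcast model can attain $\mathbb E\|\nabla f(\hat{\mathbf w})\|^2\le\epsilon^2$ in an expected number of rounds at most*
$$\min\Big\{O\Big(\kappa\Big(1+\frac{s^2+s_g^2}M\Big)\Big),\ \ \tilde O\Big(\frac NM+\kappa\Big(1+\frac{s^2+\sqrt{Ns}}M\Big)\Big)\Big\}.$$

Markov's inequality converts this to a fixed round budget and constant success probability. The start-up term $N/M$ is absorbed when $\kappa\ge\sqrt N$. In that case, throughout the range of Theorem 1, the minimax round complexity of averaging protocols is
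$$\tilde\Theta\Big(\kappa\Big(1+\frac{s^2+\min\{s_g^2,\sqrt{Ns}\}}{M}\Big)\Big).\tag{3}$$

**Comparison with SCAFFOLD.** The bound (3) improves on (2) by a factor of up to $N^{1/6}$, ignoring logarithms. It is attained with no drift correction, while Theorem 1 also applies to SCAFFOLD clients paired with any server. Server-side variance reduction is therefore optimal within the whole class, up to logarithms.

**Theorem 3** (One subtraction removes the interaction). *In the setting of Theorem 2, suppose a client may receive two models and upload the difference of its minibatch gradients at them, computed from independent samples. Then the same accuracy is attained in an expected number of rounds*
$$\tilde O\Big(\frac NM+\kappa\Big(1+\frac{s^2+\sqrt N}M\Big)\Big).$$

Theorem 3 is a routine use of recursive variance reduction, included for the separation. At $s=N^{1/4}$, with $\sigma_g$ large and $M\le\sqrt N\le\kappa$, averaging needs $\tilde\Theta(\kappa N^{5/8})$ uploads. With subtraction, $\tilde O(\kappa N^{1/2})$ suffice.

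## 5 Related Work

**Lower Bounds.** Arjevani et al. (2023) proved that $\Omega(L\Delta_f\sigma^2/\epsilon^4)$ stochastic gradients are needed. For finite sums, the bound $\Omega(\sqrt N\kappa)$ goes back to Fang et al. (2018) under mean-squared smoothness. Peng et al. (2026) proved it under individual smoothness for all randomized algorithms. They also hide each direction across many components, and they list noisy finite sums as an open direction. For $\tau=1$ and unrestricted $\sigma_g$, these results give $\Omega(\kappa(s^2+\sqrt N))$ uploads. By Theorem 3, a polynomially larger bound must use the form of the upload.

Patel et al. (2022) give federated lower bounds in which participants are drawn from a meta-distribution. Rodio and Neglia (2024) show that stale-update methods need $\Omega(1/p_{\min})$ rounds, where $p_{\min}$ is the least participation probability. Neither result contains the interaction term in (3).

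**Variance Reduction.** Federated methods built on gradient differences at the clients include those of Das et al. (2022) and Patel et al. (2022). Our tree of anchors follows nested and tree-based estimators (Zhou et al., 2018; Arora et al., 2023; Chen et al., 2026). Estimating change from the overlap of two samples, and weighting by inverse inclusion probabilities, are classical survey methods (Patterson, 1950; Horvitz and Thompson, 1952).

**Proof Techniques.** We use randomly rotated chains, as in Woodworth and Srebro (2016) and Carmon et al. (2020). The reduction from general algorithms to span algorithms is in the spirit of Chewi et al. (2023). Lemma 1 is a relative of rank bounds for nearly diagonal matrices (Alon, 2009). To our knowledge, the multiscale instance and the certificate argument of Lemma 8 are new.

## 6 Conclusion

When clients upload averages, gradient noise and partial participation interact, and (3) gives the resulting complexity. FedVARP can be improved polynomially, but not by lowering the exponent in (2). Drift correction gives no further polynomial gain, while a subtraction at the client does. We leave open the logarithmic factors, the regime $s\lesssim1$ with many local steps, and the corresponding question under a cluster assumption.

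## Appendix A: Notations and Basic Results

We write $P_E$ for orthogonal projection onto a subspace $E$. For $E\subseteq\mathbb R^n$ and $\beta\in(0,1]$, a coordinate $I$ is *$\beta$-exposed by $E$* if some $\mathbf c\in\mathbb R^n$ satisfies
$$\|\mathbf c\|_1\le5,\qquad c_I\ge\beta,\qquad \operatorname{dist}(\mathbf c,E)\le\beta/4.$$

**Lemma 1** (Few coordinates are exposed). *At most $40\dim(E)/\beta$ coordinates are $\beta$-exposed.*

*Proof.* Let $X$ be the set of exposed coordinates, with witnesses $\mathbf c^I$. For $A\subseteq X$, let $E_A$ be the projection of $E$ onto the coordinates in $A$. For $I\in A$, projecting $\mathbf c^I$ and dividing by $c^I_I$ gives
$$\operatorname{dist}(\mathbf e_I,E_A)\le\frac14+\frac1\beta\sum_{J\in A\setminus\{I\}}|c^I_J|.$$
These distances are at most 1, so their sum is at least the sum of their squares, which equals $|A|-\dim E_A$. Hence
$$\frac34|A|\le\dim E+\frac1\beta\sum_{I\ne J\in A}|c^I_J|.$$
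Include each element of $X$ in $A$ independently with probability $p=\beta/20$. Taking expectations gives $\frac34p|X|\le\dim E+\frac14p|X|$. ∎

**Lemma 2** (Cost of a poll). *$\mathrm{Poll}(\mathbf w,p)$ takes at most $1+pN(1+\ln N)/M$ rounds in expectation.*

*Proof.* After $j$ distinct clients have answered, the next upload comes from a new client with probability at least $(N-j)/N$. The numbers $N/(N-j)$ increase with $j$, and their mean over $0\le j<N$ is at most $1+\ln N$. So $n$ distinct clients take at most $n(1+\ln N)$ uploads in expectation. Finally, $\mathbb En=pN$. ∎

**Lemma 3** (Descent; see Z. Li et al., 2021). *If $\mathbf w'=\mathbf w-\mathbf v/(2L)$, then*
$$\|\nabla f(\mathbf w)\|^2\le4L\big(f(\mathbf w)-f(\mathbf w')\big)-2L^2\|\mathbf w'-\mathbf w\|^2+\|\mathbf v-\nabla f(\mathbf w)\|^2.$$

*Proof.* Substitute $2\langle\nabla f,\mathbf v\rangle=\|\nabla f\|^2+\|\mathbf v\|^2-\|\mathbf v-\nabla f\|^2$ in the smoothness inequality. ∎

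## Appendix B: Lower Bound for Averaging Protocols (Theorem 1)

Section B.1 defines the instance and states the intermediate lemmas. Section B.2 deduces the theorem, and Section B.3 proves the lemmas.

### B.1 The Instance and Intermediate Lemmas

The instance has four parameters: a positive multiple $K$ of 4, an integer $0\le\Lambda\le\log_2N$, a noise level $s_0\ge64$, and a horizon $T^*$. We rescale it in Section B.2. A point is
$$\mathbf w=(z,\mathbf y,\mathbf x_1,\dots,\mathbf x_K)\in\mathbb R\times(\mathbb R^d)^{K+1},$$
and its components in $\mathbb R^d$ are called *blocks*.

Partition the clients into groups of size two or three. Within a group, assign weights $\theta_i$ equal to $(1,-1)$ or $(1,1,-2)$. Fix an orthonormal family in $\mathbb R^d$ consisting of:

- *keys* $\mathbf u_1,\dots,\mathbf u_K$, with span $U$;
- *masks* $\mathbf e_{G,j,I}$, for each group $G$, scale $j\in[\Lambda]$ and $0\le I\le K$;
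- $100(M\tau T^*)^2$ *noise directions*.

Let $V$ be the span of the family. Put $V_{G,j}=\operatorname{span}_I\mathbf e_{G,j,I}$, with coordinates indexed by $I$, and $V_G=\bigoplus_jV_{G,j}$.

Fix $C^\infty$ functions with the following properties.

- $\psi,\phi:[0,\infty)\to[0,1]$ are nonincreasing. We have $\psi=1$ on $[0,\frac18]$ and $\psi=0$ on $[\frac14,\infty)$. We have $\phi=1$ near 0, $\phi'<0$ on $[\frac18,5]$, and $\phi=0$ on $[6,\infty)$.
- $Q=0$ on $[0,2]$, $0\le Q'\le1$, and $Q'=1$ on $[3,\infty)$.
- $\chi$ is nondecreasing, equal to 0 on $(-\infty,-\frac18]$ and to 1 on $[\frac18,\infty)$. Put $\Gamma(z)=\int_{-\infty}^z(\chi(t)-\chi(t-1))\,dt\in[0,1]$ and $R(z)=\int_0^z(2\chi(t-1)-1)\,dt$.
- $\omega:\mathbb R\to[0,1]$ equals 1 on $[-1,2]$ and 0 outside $(-2,3)$.
- $0\le\vartheta'\le1$, with $\vartheta'=1$ on $[-7,7]$ and $\vartheta'=0$ outside $[-8,8]$.

Write $\rho_k=\|\mathbf x_k-\mathbf u_k\|$ and $m_k=\psi(\rho_k)$, with $m_0=1$ and $m_{K+1}=0$. For a small absolute constant $\gamma>0$, define
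$$\begin{aligned}F(\mathbf w)={}&R(z)+Q(\|\mathbf y\|)+\sum_{k=1}^K\Big[Q(\|\mathbf x_k\|)-\phi(18\rho_k)-m_{k+1}\phi(\rho_k)-2m_k\Gamma(z-k)\Big]\\&-\gamma\sum_{k=1}^K\psi(|z-k|)\,m_{k-1}\Big[\phi(\|\mathbf y-\mathbf u_k\|)+\psi(\|\mathbf y-\mathbf u_k\|)\,\phi(\rho_k)\Big].\end{aligned}$$
Informally, once the first $k-1$ keys are stored in the $\mathbf x$ blocks, $z$ is drawn to $k$. Then $\mathbf y$ is drawn to $\mathbf u_k$, and then so is $\mathbf x_k$.

With $r_j=\Lambda2^j$, client $i\in G$ has objective $f_i=F+\theta_ih_G$, where
$$h_G(\mathbf w)=\sum_{j=1}^\Lambda\sum_{I=0}^K4^j\,\omega(z/r_j-I)\,\vartheta\big(2^{-j}\langle\mathbf e_{G,j,I},\mathbf y\rangle\big).$$
The mean objective is $F$. A stochastic gradient adds $s_0\sqrt\tau\,\boldsymbol\zeta$ to the $\mathbf y$ block, where $\boldsymbol\zeta$ is a uniformly random noise direction with a random sign.

A point *reaches* $k$ if $\|\mathbf x_k-\mathbf u_k\|<\frac13$ or $\|\mathbf y-\mathbf u_k\|<\frac13$. Put $I_j(k)=\lfloor k/r_j\rfloor$.

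**Lemma 4** (Geometry). *There are absolute constants $C_0,c_0>0$ such that each $f_i$ is $C_0$-smooth, $\|\nabla f_i-\nabla F\|\le C_0(2^\Lambda-1)$, and $F(\mathbf 0)-\inf F\le C_0K$. Moreover, $\|\nabla F(\mathbf w)\|\ge c_0$ unless $\mathbf w$ reaches $K$.*

**Lemma 5** (Form of the gradients). *The $\mathbf y$ block of a stochastic gradient of client $i\in G$ is*
$$\alpha\mathbf y-\beta\mathbf u_{k'}+\theta_i\sum_{j=1}^\Lambda2^j\mathbf c_j+s_0\sqrt\tau\,\boldsymbol\zeta\tag{4}$$
*for some $k'\in[K]$, where $\|\alpha\mathbf y\|\le8$ and $0\le\beta\le1$. Each $\mathbf c_j\in V_{G,j}$ has nonnegative coordinates with sum at most 5. If $\beta>0$, its coordinate $I_j(k')$ equals 1. The $\mathbf x_n$ block lies in $\operatorname{span}(\mathbf x_n,\mathbf u_n)$.*

*If the point reaches no index $\ge k$, then $\beta=0$ unless $k'\le k$, and for $n\ge k$ the $\mathbf x_n$ block is a multiple of $\mathbf x_n$.*

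Now rotate every block of the instance by the same Haar-random orthogonal matrix $O$. Run the protocol in rounds $0,\dots,T^*-1$, and express all vectors in unrotated coordinates. The *history before round $t$* includes $O$ and the server's randomness.

**Lemma 6** (Reduction to spans). *There are increasing subspaces $J_t$, determined by the history before round $t$, such that every block chosen by the server in round $t$ lies in the span of $J_{t+1}$ and the blocks of earlier uploads. If $d$ exceeds a threshold independent of the protocol, then with probability at least $0.98$:*

1. *no noise direction is drawn twice;*
2. *$\|\mathbf v+\mathbf e\|\ge\frac{\sqrt3}2\|\mathbf v\|$ for all $\mathbf v\in V$, all $t\le T^*$ and all $\mathbf e\in J_t$.*

Call the run *regular* as long as these two conditions hold. In a regular run, every block $\mathbf b$ produced before round $t$ lies in the direct sum $V\oplus J_t$, by Lemmas 5 and 6. Let $\bar{\mathbf b}$ be its $V$ component in this sum. The map $\mathbf b\mapsto\bar{\mathbf b}$ is linear, fixes $V$, and has norm at most $2/\sqrt3$. Its values do not change as $J_t$ grows.

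Let $H_t$ be the span of the barred blocks of all uploads before round $t$. It is determined by the history before round $t$, and it contains the barred blocks of the server's vectors in round $t$. We stop updating $H_t$ at time $T^*$, or earlier if regularity fails. Put $E^t_{G,j}=P_{V_{G,j}}H_t$.

The *price* of group $G$ at index $k$ is
$$\mathrm{pr}_t(G,k)=4^{-\Lambda}+\sum_{j=1}^\Lambda\ \sum_{\beta\in\{1,\frac12,\frac14,\dots\}}\mathbf 1\big[I_j(k)\text{ is }\beta\text{-exposed by }E^t_{G,j}\big]\min\Big\{\frac{\beta^2}{s_0^2},4^{-j}\Big\}.$$
Let $\mathrm{pr}_t(k)$ be its mean when $G$ is the group of a uniformly random client.

**Lemma 7** (Most prices are small). *Prices are nondecreasing in $t$, and always*
$$\frac1K\sum_{k=1}^K\mathrm{pr}_t(k)\le\bar p:=4^{-\Lambda}+\frac{480\Lambda^2MT^*}{Ns_0K}.$$

Call $k$ *hidden at $t_0$* if $H_{t_0}\perp\mathbf u_n$ for all $n\ge k$. Given $k$ and $t_0$, consider a list of client participations from round $t_0$ onward. A participation has *charge* $s_0^{-2}$ if its group $G$ occurs more than once in the list. Otherwise its charge is $\min\{s_0^{-2},\mathrm{pr}_{t_0}(G,k)\}$. Appending one participation raises the total charge by an amount between 0 and $2s_0^{-2}$.

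**Lemma 8** (A small charge cannot find the key). *In a regular run, let $k$ be hidden at $t_0$, and let $t_0\le t<T^*$. Suppose the participations in rounds $t_0,\dots,t-1$ have total charge at most $2^{-12}$. Then no point queried in rounds $t_0,\dots,t$ reaches an index $\ge k$, and $k+1$ is hidden at $t+1$.*

### B.2 Proof of Theorem 1

Set
$$B=2^{-18}\max\Big\{s_0^2,\ \min\Big\{4^\Lambda,\frac{\sqrt{Ns_0}}{\log_2N}\Big\}\Big\},\qquad W=\lfloor B/M\rfloor,\qquad T^*=\frac{K(W+1)}4.$$

**Windows.** Extend the client sampling beyond $T^*$ and divide time into consecutive windows. A window starting at $t_0$ has a *guard*: the least $k$ above the previous guard with $\mathrm{pr}_{t_0}(k)\le2\bar p$. The window ends with the first round at which its total charge exceeds $2^{-12}$, or after $W+1$ rounds, whichever comes first.

By Lemma 7, at least $K/2$ indices satisfy $\mathrm{pr}_t(k)\le2\bar p$ at all times. So the first $K/2$ windows have guards. Index 1 is hidden at time 0. By Lemma 8 and induction, in a regular run no point queried in these windows before time $T^*$ reaches $K$.

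**Most windows are full.** If $W=0$, every window has length $W+1$. Otherwise $MT^*\le KB/2$. Condition on the history before a window. Its first $W$ rounds contain at most $B$ participations. Each is by a uniformly random client, and any two share a group with probability at most $3/N$. Their expected total charge is therefore at most
$$\min\Big\{\frac B{s_0^2},\ 2B\bar p+\frac{3B^2}{Ns_0^2}\Big\}\le\min\Big\{\frac B{s_0^2},\ \frac{2B}{4^\Lambda}+\frac{483B^2\log_2^2N}{Ns_0}\Big\}\le3\cdot2^{-18}.$$
By Markov's inequality, the window is shorter than $W+1$ with probability at most $1/10$. By Markov's inequality again, with probability at least $0.8$ at least $K/4$ of the first $K/2$ windows are full. They then cover the first $T^*$ rounds.

For a protocol with $T<T^*$ rounds, treat $\hat{\mathbf w}$ as a query in one extra round, and pad the run to length $T^*$. Lemmas 4 and 6 give $\|\nabla F(\hat{\mathbf w})\|\ge c_0$ with probability at least $0.78$. By averaging, the same holds for some fixed $O$.

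**Scaling.** Put $a=2\epsilon/c_0$. Replace $f_i(\mathbf w)$ by $\frac{C_0a^2}{L}f_i\big(\frac{L\mathbf w}{C_0a}\big)$ and multiply the noise by $a$. The objectives are now $L$-smooth, and gradients are multiplied by $a$. Choose:

- $s_0=\sigma/(a\sqrt\tau)$;
- $K$ the largest multiple of 4 with $C_0^2a^2K\le L\Delta_f$;
- $\Lambda$ the largest integer at most $\log_2N$ with $aC_0(2^\Lambda-1)\le\sigma_g$.

Assumptions 1–3 and the gap bound hold. For small $c$ we have $s_0\ge64$, $s_0=\Theta(s)$ and $K=\Theta(\kappa)$. Also $4^\Lambda=\Omega(\min\{s_g^2,N^2\})$. Since $\sqrt{Ns}\le N^2+s^2$,
$$B=\Omega\big(s^2+\min\{s_g^2,\sqrt{Ns}/\log_2N\}\big).$$
The theorem follows from $T^*\ge\frac K8(1+B/M)$. ∎

### B.3 Proofs of the Intermediate Lemmas

**Proof of Lemma 4.** Every term of $F$ has a Hessian bounded independently of $d$, and involves at most two adjacent $\mathbf x$ blocks. Near any point, only $O(1)$ terms vary with $z$ or $\mathbf y$. So $\nabla^2F$ is a block-tridiagonal matrix with bounded blocks, plus $O(1)$ bounded matrices. Also $F(\mathbf 0)\le0$ and $F\ge-\frac98-4K-2\gamma$.

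At most five terms of $h_G$ per scale are nonzero at any point. This gives $\|\nabla h_G\|=O(\sum_j2^j)$. The $\mathbf y\mathbf y$ part of its Hessian is diagonal in the masks, with bounded entries. The $z\mathbf y$ and $zz$ parts have norms $O(\sum_j2^j/r_j)$ and $O(\sum_j4^j/r_j^2)$, both of which are $O(1)$.

Now suppose $\|\nabla F(\mathbf w)\|<c_0$, with $c_0$ small enough. Differentiate $F$ in block $\mathbf x_k$ along the unit vector pointing away from $\mathbf u_k$. Every term contributes a nonnegative amount. For the $Q$ term, this is because $\langle\mathbf x_k,\mathbf x_k-\mathbf u_k\rangle>0$ when $\|\mathbf x_k\|\ge2$. Each contribution is thus below $c_0$, which has three consequences.

- We have $\rho_k\le5$, since otherwise the $Q$ term contributes at least $3/5$.
- The term $-\phi(18\rho_k)$ forces $\rho_k\notin[\frac18,\frac14]$, so $m_k\in\{0,1\}$.
- The term $-m_{k+1}\phi(\rho_k)$ forces $m_k=1$ whenever $m_{k+1}=1$.

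Suppose $\mathbf w$ does not reach $K$. Then there is $k\in[K]$ with $m_n=1$ for $n<k$ and $m_n=0$ for $n\ge k$. The $z$-derivative of the first line of $F$ telescopes to $2\chi(z-k)-1$. That of the second line has magnitude at most $2\gamma\|\psi'\|_\infty\le\frac12$. Hence $|z-k|<\frac18$.

Only the $k$-th term of the second line is now present, and its prefactor $\psi(|z-k|)m_{k-1}$ is 1. The same radial argument in $\mathbf y$ gives $\|\mathbf y-\mathbf u_k\|<\frac18$. This term then contributes $\gamma|\phi'(\rho_k)|\ge c_0$ to the radial derivative in $\mathbf x_k$, because $\frac14<\rho_k\le5$. This is a contradiction. ∎

**Proof of Lemma 5.** At most one $k'$ has $\psi(|z-k'|)\ne0$. If there is none, take $\beta=0$. Otherwise put $\rho=\|\mathbf y-\mathbf u_{k'}\|$. The second line of $F$ has $\mathbf y$-gradient $\beta(\mathbf y-\mathbf u_{k'})$, where
$$\beta=-\gamma\,\psi(|z-k'|)\,m_{k'-1}\,\frac{\phi'(\rho)+\psi'(\rho)\phi(\rho_{k'})}{\rho}.$$
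This lies in $[0,1]$ for small $\gamma$, since $\phi$ and $\psi$ are constant near 0. If $\beta>0$, then $\|\mathbf y\|\le7$, $|z-k'|<\frac14$ and $m_{k'-1}>0$. Adding the gradient of $Q(\|\mathbf y\|)$ gives $\|\alpha\mathbf y\|\le8$.

Coordinate $I$ of $\mathbf c_j$ is $\omega(z/r_j-I)\,\vartheta'(2^{-j}\langle\mathbf e_{G,j,I},\mathbf y\rangle)$, which has the stated properties.

Finally, a term other than $Q(\|\mathbf x_n\|)$ has a nonzero $\mathbf x_n$-gradient only if $\rho_n<\frac13$, $m_{n+1}>0$ or $\psi(\|\mathbf y-\mathbf u_n\|)>0$. In each case the point reaches $n$ or $n+1$. Likewise, $\beta>0$ with $k'>k$ means that it reaches $k'-1\ge k$. ∎

**Proof of Lemma 6.** List the blocks of the server's vectors and of the uploads in chronological order, in the server's coordinates, as $\mathbf b_1,\dots,\mathbf b_n$. Here $n$ does not depend on $d$. Condition on the server's randomness, the sampled clients, and the noise indices and signs. Reveal the pairs $(\mathbf b_\nu,O^\top\mathbf b_\nu)$ one at a time.

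We claim that, given the pairs revealed so far, $O$ is uniform among the orthogonal matrices consistent with them. If the next block is the server's, then $\mathbf b_\nu$ is already determined. If it belongs to an upload, then $O^\top\mathbf b_\nu$ is already determined, because recursion (1) can be run in unrotated coordinates. That recursion also determines the upload's $z$ component. In both cases we reveal the image of a known vector under $O$ or $O^\top$, which preserves the claim.

For each server block outside the span of the earlier blocks, let $\mathbf e$ be its normalized Gram–Schmidt residual. These residuals are orthonormal. By the claim, $O^\top\mathbf e$ is conditionally uniform on the unit sphere of a subspace of dimension at least $d-n$. Let $J_t$ be the span of the vectors $O^\top\mathbf e$ from rounds before $t$. The span property follows by induction, and
$$\mathbb E\|P_VP_{J_{T^*}}\|_F^2\le\frac{n\dim V}{d-n}.$$
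For large $d$, the operator norm of $P_VP_{J_{T^*}}$ is thus at most $\frac12$ with probability at least $0.99$. This gives condition 2. Condition 1 fails with probability at most $0.01$, by a union bound. ∎

**Proof of Lemma 7.** Monotonicity holds because the subspaces $E^t_{G,j}$ increase.

Consider a participation by group $G$ in round $t$. By Lemma 5 and induction on the local step, its barred $\mathbf x$ blocks lie in $H_t+U$. Its barred $\mathbf y$ blocks lie in $H_t+U+V_G$ plus the span of its noise directions. So its upload raises $\dim E_{G,j}$ by at most one, and leaves the spaces of other groups unchanged. Thus $\sum_G\dim E^t_{G,j}\le MT^*$ for each $j$.

Each $I$ equals $I_j(k)$ for at most $r_j$ indices $k$. By Lemma 1,
$$\sum_{G,k}\big(\mathrm{pr}_t(G,k)-4^{-\Lambda}\big)\le40MT^*\sum_{j=1}^\Lambda r_j\sum_\beta\min\Big\{\frac\beta{s_0^2},\frac1{\beta4^j}\Big\}\le\frac{160\Lambda^2MT^*}{s_0}.$$
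For the last step, split the inner sum at $\beta=s_02^{-j}$. The two geometric series total at most $4/(s_02^j)$. Since each group has probability at most $3/N$, the lemma follows. ∎

**Proof of Lemma 8.** As long as no query reaches an index $\ge k$, Lemma 5 shows that all barred blocks stay orthogonal to $\mathbf u_n$ for $n>k$. It therefore suffices to prove the first claim.

Suppose it fails, and take the first offending query. List the participations from round $t_0$ up to the round before that query, followed by the offending participation. Number them $1,\dots,n^*$. In the last one, keep only the gradients computed before the offending query. The total charge is at most $2^{-12}+2s_0^{-2}\le3\cdot2^{-12}$. All retained gradients were computed at points that reach no index $\ge k$.

We will construct a short vector that has inner product 1 with $\mathbf u_k$ and is orthogonal to every barred block of the offending query.

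*Step 1: known and fresh subspaces.* For $\nu<n^*$, let $\mathbf v_\nu$ be the barred $\mathbf y$ block of upload $\nu$. Let $\mathbf v_{n^*}$ be the convex combination of barred $\mathbf y$-gradients obtained by normalizing the coefficients $\eta_{l,m}$ of the offending query. If these all vanish, put $\mathbf v_{n^*}=\mathbf 0$. Define
$$\mathcal H_\nu=H_{t_0}+\operatorname{span}(\mathbf u_1,\dots,\mathbf u_{k-1},\mathbf v_1,\dots,\mathbf v_\nu).$$
By Lemma 5 and induction, $\mathcal H_{\nu-1}$ contains the barred blocks of the server's vectors for participation $\nu$. It also contains the barred $\mathbf x$ blocks of that participation's queries and gradients. Hence $\mathcal H_{n^*}$ contains every barred block of the offending query.

Let $Z_\nu$ be the span of the noise directions of participation $\nu$. If its group $G$ occurs only once in the list, add to $Z_\nu$ the orthogonal complement of $E^{t_0}_{G,j}$ in $V_{G,j}$, for every $j$. The spaces $Z_\nu$ are orthogonal to each other and to $U$. Moreover $Z_\nu\perp\mathcal H_{\nu-1}$. Indeed, $\mathcal H_{\nu-1}$ lies in the span of $H_{t_0}$, $U$, and the masks and noise directions of the earlier participations in the list.

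*Step 2: the induction.* Start from $\boldsymbol\lambda_0=\mathbf u_k\perp\mathcal H_0$. We construct $\boldsymbol\lambda_\nu=\boldsymbol\lambda_{\nu-1}+\boldsymbol\delta_\nu$ with
$$\boldsymbol\delta_\nu\in Z_\nu,\qquad\boldsymbol\lambda_\nu\perp\mathcal H_\nu,\qquad\|\boldsymbol\delta_\nu\|^2\le2^{12}\,\mathrm{charge}(\nu).\tag{5}$$
If $\mathbf v_\nu=\mathbf 0$, take $\boldsymbol\delta_\nu=\mathbf 0$. Otherwise write $\boldsymbol\lambda=\boldsymbol\lambda_{\nu-1}$ and $P=P_{Z_\nu}$, and let $i\in G$ be the client. By construction, $\langle\boldsymbol\lambda,\mathbf u_k\rangle=1$, and $\boldsymbol\lambda$ is orthogonal to the other keys, to $V_G$, and to this participation's noise directions.

Take any convex combination $\mathbf v$ of the participation's retained barred $\mathbf y$-gradients, with weights $\pi_l$. By (4),
$$\mathbf v=\sum_l\pi_l\alpha_l\bar{\mathbf y}_l-\sum_l\pi_l\beta_l\mathbf u_{k_l}+\theta_i\sum_j2^j\mathbf c_j+s_0\sqrt\tau\sum_l\pi_l\boldsymbol\zeta_l,$$
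where $\|\alpha_l\bar{\mathbf y}_l\|\le16/\sqrt3<10$. Put $\beta=\sum_{l:k_l=k}\pi_l\beta_l\in[0,1]$. The averaged vector $\mathbf c_j$ has $\ell_1$ norm at most 5. Since all weights and coordinates are nonnegative, its coordinate $I_j(k)$ is at least $\beta$.

If $G$ is repeated in the list, let $D=s_0$. Otherwise let
$$D=\max\big\{s_0,\ \max_j2^j\operatorname{dist}(\mathbf c_j,E^{t_0}_{G,j})\big\}.$$
The noise directions are orthonormal, $\sqrt\tau\|\pi\|\ge1$ and $|\theta_i|\ge1$. Therefore
$$\|P\mathbf v\|\ge D-10\ge D/2.\tag{6}$$

*Step 3: local steps do not amplify the key.* Let $\mu$ be the supremum of $|\langle\boldsymbol\lambda,\mathbf v\rangle|/\|P\mathbf v\|$ over all these convex combinations. It is finite by (6).

Since $\eta_{l,m}\ge0$, each $\bar{\mathbf y}_l$ is an element of $\mathcal H_{\nu-1}$ plus a multiple of such a combination. Both $\boldsymbol\lambda$ and $P$ annihilate $\mathcal H_{\nu-1}$. Thus $|\langle\boldsymbol\lambda,\bar{\mathbf y}_l\rangle|\le\mu\|P\bar{\mathbf y}_l\|\le\mu\|\bar{\mathbf y}_l\|$, and so $|\langle\boldsymbol\lambda,\mathbf v\rangle|\le\beta+10\mu$. With (6) and $D\ge64$, this gives
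$$\mu\le2\sup_\pi\frac\beta D+\frac{20}{64}\mu,\qquad\text{hence}\qquad\mu\le4\sup_\pi\frac\beta D.$$

*Step 4: comparison with the charge.* We always have $\beta/D\le1/s_0$. Suppose $G$ occurs once and $\beta>0$. Choose a power of two $\beta'$ with $\beta'\le\beta<2\beta'$. Call scale $j$ exposed if $I_j(k)$ is $\beta'$-exposed by $E^{t_0}_{G,j}$.

If scale $j$ is not exposed, then $D\ge2^j\beta'/4$, so $\beta/D\le8\cdot2^{-j}$. This bound is trivially true for $j=0$ as well. If no scale is exposed, we get $(\beta/D)^2\le64\cdot4^{-\Lambda}$. Otherwise, let $j$ be the least exposed scale and apply the bound at $j-1$:
$$(\beta/D)^2\le256\min\{\beta'^2/s_0^2,\ 4^{-j}\}.$$
In both cases $(\beta/D)^2\le256\,\mathrm{pr}_{t_0}(G,k)$. Hence $\mu^2\le2^{12}\,\mathrm{charge}(\nu)$, and
$$\boldsymbol\delta_\nu=-\langle\boldsymbol\lambda,\mathbf v_\nu\rangle\,\frac{P\mathbf v_\nu}{\|P\mathbf v_\nu\|^2}$$
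satisfies (5).

*Step 5: contradiction.* The increments are orthogonal to each other and to $\mathbf u_k$, so $\|\boldsymbol\lambda_{n^*}\|^2\le1+3=4$. Every block $\mathbf b$ of the offending query therefore satisfies
$$\|\mathbf b-\mathbf u_k\|\ge\frac{\sqrt3}2\|\bar{\mathbf b}-\mathbf u_k\|\ge\frac{\sqrt3}{2\|\boldsymbol\lambda_{n^*}\|}\ge\frac{\sqrt3}4>\frac13.$$
For $n>k$ we have $\bar{\mathbf b}\perp\mathbf u_n$, so $\|\mathbf b-\mathbf u_n\|\ge\sqrt3/2$. The query thus reaches no index $\ge k$, a contradiction. ∎

## Appendix C: Convergence Results for PanelVR (Theorems 2 and 3)

In this appendix $K=\lceil8\kappa\rceil$, as in Algorithm 1. Write $\varsigma^2=\sigma^2/\tau\le r^2\epsilon^2$ and $\Sigma=\sum_{k<K}\mathbb E\|\mathbf w_{k+1}-\mathbf w_k\|^2$.

### C.1 Intermediate Lemma

**Lemma 9** (Estimation error). *If $C_1r^2<N$, then for an absolute constant $C$ independent of $C_1$,*
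$$\sum_{k<K}\mathbb E\|\mathbf v_k-\nabla f(\mathbf w_k)\|^2\le\frac C{C_1}\big(K\epsilon^2+L^2\Sigma\big).$$

### C.2 Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Take $C_1=2C$, and first suppose $C_1r^2<N$. Summing Lemma 3 and applying Lemma 9 gives
$$\mathbb E\|\nabla f(\hat{\mathbf w})\|^2\le\frac{4L\Delta_f}K+\frac{\epsilon^2}2\le\epsilon^2.$$

There are at most $4K$ polls, and at most $K/(2^jr)$ anchors of level $j$. The expected poll sizes therefore sum to at most
$$2N+K\Big(Nq+\frac{Np}r+\sum_{j\ge0}\frac{2Np_j}{2^jr}\Big).$$
Here $Nq\le\sqrt{C_1Nr}+C_1r^2$ and $Np/r\le\sqrt{C_1Nr}$. The last sum is at most $2\sum_j\min\{\sqrt{C_1\ell N},N2^{-j}\}=O(\ell^{3/2}\sqrt N)$. Lemma 2 gives the second bound of the theorem.

For the remaining cases, Lemma 3 shows that any estimate $\mathbf v_k$ with mean squared error at most $\epsilon^2/2$ suffices. If $C_1r^2\ge N$, average $\lceil2s^2/N\rceil$ full polls at each step. This costs $\tilde O((N+s^2)/M)=\tilde O(s^2/M)$ rounds per step, so the second bound holds here too. For the first bound, average all uploads from $\lceil2(s^2+s_g^2)/M\rceil$ rounds at each step. ∎

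**Proof of Theorem 3.** The case $C_1r^2\ge N$ is covered above. Otherwise, modify Algorithm 1 in two places.

- Replace each pair of polls of rate $p_j<1$ by one poll of rate $p_j^2$, in which clients upload the difference between their gradients at the two models.
- Drop the panel. In step 2, poll at rate $pq=C_1r^2/N$ for the difference between $\mathbf w_k$ and $\mathbf w_a$, and use weights $q_i=pq$.

Each correction is conditionally unbiased and obeys the corresponding variance bound, (7) or (8) below. So Lemma 9 still holds. Since $p_j^2\le p_j$, the expected poll sizes sum to $N+O(K(r^2+\ell^{3/2}\sqrt N))$. Lemma 2 completes the proof. ∎

### C.3 Proof of the Intermediate Lemma

**Proof of Lemma 9.** Fix a step $k$ with anchor $a$. For the analysis, give every client outside the panel an independent virtual upload $\mathbf y_i$ at $\mathbf w_a$. Put $\bar{\mathbf y}=\frac1N\sum_i\mathbf y_i$. The error $\mathbf v_k-\nabla f(\mathbf w_k)$ is the sum of
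$$\mathbf e_1=\mathbf b_a-\nabla f(\mathbf w_a),\qquad\mathbf e_2=\nabla f(\mathbf w_a)-\bar{\mathbf y},\qquad\mathbf e_3=(\mathbf v_k-\mathbf b_a)-(\nabla f(\mathbf w_k)-\bar{\mathbf y}).$$
First, $\mathbb E\|\mathbf e_2\|^2\le\varsigma^2/N\le\epsilon^2/C_1$.

*The panel error.* Condition on the history before the panel was drawn and on all $N$ vectors $\mathbf y_i$. Also condition on the sets $\mathcal A\cap\mathcal S$, with their uploads, from steps $a,\dots,k-1$. We do not condition on $\mathcal A$ itself. This information determines $\mathbf w_k$.

The law of these uploads depends on the polled sets only through the intersections. So the events $\{i\in\mathcal A\}$ remain independent. By Bayes' rule, they have probability 1 for $i\in\mathcal D$, and $p(1-q)^{k-a}/(1-p+p(1-q)^{k-a})$ otherwise. At step $k$, the events $\{i\in\mathcal A\cap\mathcal S\}$ are therefore independent with probabilities $q_i$, and $\mathbf e_3$ has conditional mean zero.

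If $p=1$, then $q_i=q$. If $p<1$, then $q=p/r<1/r$, so $(1-q)^{k-a}\ge1/e$. In both cases $q_i\ge pq/e=C_1r^2/(eN)$. Hence
$$\mathbb E\|\mathbf e_3\|^2\le\frac e{C_1r^2}\cdot\frac1N\sum_i\mathbb E\|\Delta_i-\mathbf y_i\|^2\le\frac{3e}{C_1}\Big(2\epsilon^2+\frac{L^2\,\mathbb E\|\mathbf w_k-\mathbf w_a\|^2}{r^2}\Big),\tag{7}$$
where $\Delta_i$ denotes a fresh upload at $\mathbf w_k$. By Cauchy–Schwarz, $\sum_k\mathbb E\|\mathbf w_k-\mathbf w_a\|^2\le r^2\Sigma$.

*The anchor error.* Unrolling step 1 writes $\mathbf e_1$ as the error of one full poll plus the errors of corrections at distinct levels $j$. There are at most $\ell$ levels with $p_j<1$. Each error has mean zero given the history before its polls, so the variances add. The full poll contributes at most $\varsigma^2/N\le\epsilon^2/C_1$. A level-$j$ correction at anchor $b$ contributes at most
$$\frac{2\varsigma^2+L^2\,\mathbb E\|\mathbf w_b-\mathbf w_{b-2^jr}\|^2}{Np_j^2}\le\frac1{C_1\ell}\Big(2\epsilon^2+\frac{L^2}{2^jr}\sum_{n=b-2^jr}^{b-1}\mathbb E\|\mathbf w_{n+1}-\mathbf w_n\|^2\Big).\tag{8}$$
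This correction is used only by the steps $k\in[b,b+2^jr)$. For a fixed level, the intervals $[b-2^jr,b)$ are disjoint. Summing over steps and levels gives $\sum_k\mathbb E\|\mathbf e_1\|^2\le(3K\epsilon^2+L^2\Sigma)/C_1$.

The lemma follows from $\|\mathbf e_1+\mathbf e_2+\mathbf e_3\|^2\le3(\|\mathbf e_1\|^2+\|\mathbf e_2\|^2+\|\mathbf e_3\|^2)$. ∎
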